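\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.1in]{geometry}

\def\qed{\hfill$\Box$}
\newcommand{\val}{{\rm val}}
\newcommand{\cost}{{\rm cost}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cP}{{\cal P}}
\newcommand{\head}[1]{\medskip\noindent{\em #1 }}

\title{Sphere-Covering Exponents at Five Radii\\ Are Not Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}
{\small
\begin{quote}
Let $A$ be the vertex set of a finite connected graph, and let $C_n\subset A^n$. When $C_n$ is compared with one of its blowups, the extreme exponents are given by single-letter formulas: the asymptotic isoperimetric theorem on one side, and the sphere-covering theorem of Kontoyiannis and Sezer on the other. We show that no computable formula, valid for all graphs, exists for five radii. Suppose we are given the graph and exponential bounds on the sizes of the blowups of radius $1,2,3$ and $4$ per letter. No algorithm can tell whether the blowup of radius $5$ can have probability exponentially close to one, or must have exponentially small probability even after the bounds are slightly relaxed. Hence neither the optimal rate nor the optimal error exponent can be approximated by an algorithm that takes the graph as input. The main step is a self-contained proof that these coverings simulate local optimization problems about permutations of the $n$ coordinates. Uncomputability then follows from a theorem of Bowen, Chapman, Lubotzky and Vidick.
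\end{quote}
}

\section{Introduction}

Let $G$ be a finite connected graph with vertex set $A$, let $\rho$ be its graph distance, and let $P$ be the uniform distribution on $A$. Strings of length $n$ are compared by their average distance,
$$\rho_n(x_1^n,y_1^n)=\frac1n\sum_{i=1}^n\rho(x_i,y_i),$$
and the {\em $D$-blowup} of a set $C_n\subset A^n$ is
$$[C_n]_D=\{x_1^n\in A^n:\ \rho_n(x_1^n,y_1^n)\le D\mbox{ for some }y_1^n\in C_n\}.$$
Following Kontoyiannis and Sezer \cite{KS}, we call $\{C_n\}$ a {\em $D$-covering} if the error probability $1-P^n([C_n]_D)$ decays exponentially. Logarithms are to base 2, and $h$ is the binary entropy function.

There are two basic questions about the growth of blowups. The isoperimetric problem asks how small $[C_n]_D$ can be for a given size of $C_n$. The sphere-covering problem asks how large it can be. At the exponential scale both are solved, for general distances and distributions: see \cite{ABS,AZ,Yu} for the first and \cite{Marton74,K01,KS} for the second. Each answer is an optimization over the joint law of a few letters. The extremal sets are described by empirical frequencies in the first case and are drawn at random in the second.

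\head{Example: The Binary Cube.}
Let $G$ be a single edge, and suppose $|C_n|\approx 2^{nh(a)}$ with $a+D\le 1/2$. Up to vanishing terms,
$$h(a+D)\ \le\ \frac1n\log|[C_n]_D|\ \le\ \min\{1,\,h(a)+h(D)\}.$$
The lower bound comes from Harper's theorem \cite{Harper} and is attained by Hamming balls. The upper bound is attained by random sets. A set can also be built from both ingredients, for instance as a random subset of a ball or as a random union of balls. It then grows quickly at some radii and slowly at others.

\medskip

This suggests a problem that contains both the isoperimetric problem and its opposite: to determine which sizes the blowups of one set can have {\em at several radii at once}. In particular, how small can the inner blowups of a $D$-covering be? Since one formula in \cite{KS} accounts for hypothesis testing, lossy compression and converse concentration, one might expect a larger formula for this problem, with extremal sets assembled from balls and random codes.

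We show that, for general graphs, no such formula can be computable. The reason is that an efficient covering can be forced to carry a hidden system of permutations of its $n$ coordinates, and the sizes of its blowups then record which relations these permutations satisfy.

\section{Results}

An {\em instance} is a triple $(G,R,\varepsilon)$, where $G$ is a finite connected graph, $R=(R_1,\dots,R_4)$ is a rational vector, and $\varepsilon\in(0,1]$ is rational. For a given instance and length $n$, consider the following two statements.
\begin{itemize}
\item[$({\rm A}_n)$] Some $C_n\subset A^n$ has $|[C_n]_j|\le 2^{nR_j}$ for $j=1,\dots,4$, and $P^n([C_n]_5)\ge 1-2^{-n\varepsilon}$.
\item[$({\rm B}_n)$] Every $C_n\subset A^n$ with $|[C_n]_j|\le 2^{n(R_j+\varepsilon)}$ for $j=1,\dots,4$ has $P^n([C_n]_5)\le 2^{-n\varepsilon}$.
\end{itemize}
They are incompatible when $n>1/\varepsilon$. Call the instance {\em achievable} if $({\rm A}_n)$ holds for all large $n$, and {\em impossible} if $({\rm B}_n)$ holds for all $n>1/\varepsilon$.

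\head{Theorem 1.}
No algorithm accepts every achievable instance and rejects every impossible instance, whatever it does on the remaining instances.

\medskip

Theorem~1 comes from a correspondence between coverings and permutations. A {\em test} $\cT=(\Sigma,K,\tau)$ consists of a finite set $\Sigma$ of generators, a finite nonempty set $K$ of nonempty words in the generators and their inverses, and a function $\tau$ from the subsets of $K$ to the rationals in $[0,1]$. Given permutations $\sigma=(\sigma_s)_{s\in\Sigma}$ of $\{1,\dots,n\}$, let $\sigma_w$ be the permutation obtained by applying the letters of the word $w$ in order. Put
$$\val(\sigma)=\frac1n\sum_{i=1}^n\tau\big(\{w\in K:\sigma_w(i)=i\}\big),\qquad
\val_n(\cT)=\max_\sigma\,\val(\sigma),$$
and $\val(\cT)=\sup_n\val_n(\cT)$. These are the subgroup tests of \cite{BCLV}, averaged over their random challenge, and $\val(\cT)$ is the sofic value.

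\head{Theorem 2.}
From a test $\cT$ and rationals $t$ and $\theta\in(0,1)$ one can compute an instance $(G,R,\varepsilon)$ such that, for every $n>1/\varepsilon$:
\begin{itemize}
\item[(i)] if $\val_n(\cT)\le t-2\theta$, then $({\rm B}_n)$ holds;
\item[(ii)] if $\val_n(\cT)\ge t$, then $({\rm A}_n)$ holds.
\end{itemize}

The proof of Theorem~2 uses only standard inequalities. To deduce Theorem~1 we use the following result of Bowen, Chapman, Lubotzky and Vidick. It is the key to their disproof of the Aldous--Lyons conjecture, and it builds on \cite{MIP}.

\head{Theorem 3.} \cite{BCLV,BCV}
No algorithm, given a test $\cT$ and a rational $\theta>0$, always returns a number within $\theta$ of $\val(\cT)$.

\head{Remarks.}

{\em 1. Earlier work. }
The problem studied here is a metric relative of the image size problem, which K\"orner and Marton \cite{KM} solved for two channels. The closest undecidability results that we know are those of Li \cite{Li}, K\"uhne and Yashfe \cite{KY}, and Yashfe \cite{Yashfe}, on conditional information inequalities and entropy regions. They concern exact conditions and do not by themselves exclude approximation. Elkouss and P\'erez-Garc\'ia \cite{EP} do exclude approximation, for the capacity of finite-state channels, using the memory of the channel. Here there is no memory: the distance is additive and the measure is uniform.

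{\em 2. Proof. }
The graph is built so that its five blowups count the images of $C_n$ under five letter-by-letter maps. Three of these force $C_n$ to describe a pair $(U,V)$ of bit strings, each uniformly distributed. The fourth forces $V$ to be a rearrangement of $U$. The fifth counts the short cycles of this rearrangement.

Several ideas are borrowed. The fourth map is an entropy version of a dictatorship test; compare \cite{FKN}. Its analysis conditions on a sparse random sample, as in \cite{Montanari,RT}. The masking used in the first step resembles self-correction of linear functions \cite{BLR}.

\head{Example 1: Error Exponents.}
In analogy with \cite{KS}, let ${\cal C}(G,R)$ consist of the sequences $\{C_n\}$ with $\limsup_n\frac1n\log|[C_n]_j|\le R_j$ for $j=1,\dots,4$, and let
$$E(G,R)=\sup_{\{C_n\}\in{\cal C}(G,R)}\ \liminf_{n\to\infty}-\frac1n\log\big[1-P^n([C_n]_5)\big].$$
This is at least $\varepsilon$ for an achievable instance and zero for an impossible one.

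\head{Corollary 1.} (Error Exponents)
No algorithm, given $G$, a rational vector $R$ and a rational $\theta>0$, computes $\min\{E(G,R),1\}$ to within $\theta$.

\head{Example 2: Single-Letter Formulas.}
The excess rate needed for a covering to exist is
$$X(G,R)=\inf\{x:\ {\cal C}(G,R+(x,x,x,x))\mbox{ contains a $5$-covering}\}.$$
This is at most zero for an achievable instance and at least $\varepsilon$ for an impossible one.

\head{Corollary 2.} (Rates)
No algorithm, given $G$, a rational vector $R$ and a rational $\theta>0$, computes $X(G,R)$ to within $\theta$.

\medskip

In particular, $X(G,R)$ cannot be written by nested minima and maxima of a computable combination of entropies over probability simplices of computable dimensions. Such an expression could be evaluated on a grid. Characterizations in terms of entropy regions, such as that of \cite{BC} for the broadcast channel, are not excluded.

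\head{Example 3: Block Lengths and Converse Bounds.}
For each $n$, statement $({\rm A}_n)$ can be checked by exhaustive search. Suppose we could bound this search, or run it alongside an enumeration of the impossible instances. In either case we could separate the two kinds of instances, contrary to Theorem~1.

\head{Corollary 3.} (Block Lengths and Converses)
There is no computable function $n_0$ such that every achievable instance satisfies $({\rm A}_n)$ for some $n$ with $1/\varepsilon<n\le n_0(G,R,\varepsilon)$. Also, the set of impossible instances is not recursively enumerable. So no sound, recursively axiomatized theory proves all the true converse bounds of this form.

\head{Extensions.}

{\em 1. Other spaces. }
Theorem~1 applies to any larger class of inputs, such as finite metric probability spaces or general distortion measures with rational data.

{\em 2. What is not proved. }
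The graph and the gap $\varepsilon$ are part of the input. We prove nothing about any one fixed graph, and in particular nothing about the binary cube. We also do not claim that five is the smallest possible number of radii.

\section{Proof}

Addition of bits is modulo 2. We use two standard facts about a random string $X\in\cX^n$ and a finite random variable $W$.

\begin{itemize}
\item[(F1)] If $X'\in\cX^n$ differs from $X$ in at most $\xi n$ places on average, where $\xi\le1/2$, then $|H(X|W)-H(X'|W)|\le n[h(\xi)+\xi\log|\cX|]$. This is Fano's inequality, applied to each letter.
\item[(F2)] If $H(X|W)\ge n(\log|\cX|-\xi)$, then from $(X,W)$ and fresh randomness one can generate a uniform string $X'$, independent of $W$, that differs from $X$ in at most $n\sqrt\xi$ places on average. This is Marton's inequality \cite{Marton86}, applied conditionally on $W$.
\end{itemize}

After two lemmas we construct the instance, and then prove the converse and direct parts of Theorem~2.

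\subsection{Couplings that are rearrangements}

Let $U$ and $V$ each be uniform on $\{0,1\}^N$, with an arbitrary joint law. Let the rates $p_1,\dots,p_N$ and $q_1,\dots,q_N$ belong to a finite set $\cP$ of rationals in $[1/4,1/2]$. Let the random set $S$ contain each $i$ with probability $p_i$, and let $T$ contain each $j$ with probability $q_j$. All these choices are independent of one another and of $(U,V)$. Define
$$J=I(U_S;V_T\,|\,S,T),\qquad \Gamma=\frac12\sum_ip_i^2+\frac12\sum_jq_j^2 .$$
If $V$ is obtained from $U$ by a rearrangement of coordinates that preserves the rates, then $J=\Gamma$. The first lemma is a stable converse to this observation.

\head{Lemma 1.}
We always have $J\le\Gamma$. From $\cP$ and a rational $\xi>0$ one can compute a rational $\delta>0$, independent of $N$, with the following property. If $\Gamma-J\le\delta N$, then there is a finite random variable $W$ with $I(U;W)\le\xi N$, and there are a partial matching $\cM$ of pairs $(i,j)$ with $p_i=q_j$ and a string $z\in\{0,1\}^N$, both functions of $W$, such that
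$$E\,\#\{(i,j)\in\cM:\ V_j=U_i+z_j\}\ \ge\ (1-\xi)N.$$

\head{Proof.}
For $x,y\in[0,2]$, let $J(x,y)$ be defined like $J$, with rates $xp_i$ and $yq_j$.

{\em Step 1: The inequality. }
Order both lists of rates decreasingly, and put $p_{N+1}=q_{N+1}=0$. The bits of $U$ are independent, so for any fixed set $S$ and any random variable $Y$,
$$I(U_S;Y)\le\sum_{i\in S}I(U_i;Y|U_1^{i-1}).$$
Average over $S$ and sum by parts, and then do the same for $V$. This gives
$$J(x,y)\le xy\sum_{k,l}(p_k-p_{k+1})(q_l-q_{l+1})\,I(U_1^k;V_1^l).$$
Since $I(U_1^k;V_1^l)\le\min\{k,l\}$, we get $J(x,y)\le xy\sum_kp_kq_k\le xy\,\Gamma$.

{\em Step 2: The choice of $W$. }
Fix a small rational $\zeta>0$, put $\delta=\zeta^{42}$ and $\eta=\zeta^6$, and assume $\Gamma-J\le\delta N$. All constants implied by $O(\cdot)$ in this proof are absolute.

Write $Z_e$ for any of the $2N$ bits, and $p_e$ for its rate. The indices $i,i'$ always refer to $U$, and $j,j'$ to $V$. For $e\ne e'$, let $\iota_{ee'}$ be the mutual information between $Z_e$ and $Z_{e'}$ given the sampled bits other than these two, averaged over $S,T$. The entropy $H(U_S,V_T|S,T)$ is multilinear in the sampling probabilities, with mixed derivatives $-\iota_{ee'}$. It also equals $x\sum p_i+y\sum q_j-J(x,y)$. Therefore
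$$J_{xx}=\sum_{i\ne i'}p_ip_{i'}\iota_{ii'},\qquad
J_{yy}=\sum_{j\ne j'}q_jq_{j'}\iota_{jj'},\qquad
J_{xy}=\sum_{i,j}p_iq_j\iota_{ij}.$$
So $\Delta(x,y)=xy\,\Gamma-J(x,y)$ is nonnegative and concave in each variable on $[0,2]^2$. It follows that $\Delta\le4\Delta(1,1)\le4\delta N$ on this square.

By concavity, $|\Delta_x|$ and $|\Delta_y|$ are at most $4\delta N/\eta$ on $[\eta,2\eta]^2$. Hence the averages of $J_{xx}$ and $J_{yy}$ over $[\eta,2\eta]^2$ are at most $8\delta N/\eta^2$. The average of $J_{xy}$ is determined by the values at the four corners, and is at least $\Gamma-8\delta N/\eta^2$.

Now choose $(x,y)$ uniformly in $[\eta,2\eta]^2$, sample $S,T$ at the corresponding rates, and let $W=(S,T,U_S,V_T)$. Each bit is sampled with probability at most $\eta$, so
\begin{equation}\label{eq:smallW}
I(U;W)\le2\eta N,\qquad I(V;W)\le 2\eta N.
\end{equation}
Let $H_e$ and $I_{ee'}$ be the entropies and mutual informations of the bits under their conditional law given the observed value of $W$. These are random variables. We have $I_{ee'}=0$ if either bit is sampled, so its mean given $(x,y)$ lies between $(1-2\eta)\iota_{ee'}$ and $\iota_{ee'}$. Thus
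\begin{align}
E\sum_{i,j}p_iq_jI_{ij}&\ \ge\ \Gamma-O(\zeta N),\label{eq:cross}\\
E\sum_{i\ne i'}I_{ii'}+E\sum_{j\ne j'}I_{jj'}&\ =\ O(\zeta^{30}N).\label{eq:same}
\end{align}

{\em Step 3: Nearly determined bits. }
Call $e$ {\em frozen} if $H_e\le\zeta^7$, and {\em live} otherwise. Revealing one more bit $V_j$ does not increase the conditional mean of $\min\{H_i,\zeta^7\}$. If $i$ is frozen, it decreases this mean by at least $I_{ij}$. So, with expectations taken at fixed $(x,y)$,
$$-\frac{\partial}{\partial y}E\min\{H_i,\zeta^7\}\ \ge\ \sum_jq_j\,E\big[I_{ij}\,{\bf 1}\{i\mbox{ frozen}\}\big].$$
The left side averages to at most $\zeta^7/\eta=\zeta$ over $y\in[\eta,2\eta]$. The same argument applies with $U$ and $V$ exchanged. Hence pairs with a frozen member contribute $O(\zeta N)$ to (\ref{eq:cross}).

{\em Step 4: Exceptional bits. }
Given $W$, let $\mu_e$ be the mean of $(-1)^{Z_e}$. For live $e,e'$, let $c_{ee'}$ be the correlation coefficient of the two signs. Their variances are at least $\zeta^{14}$, because $h(p)^2\le4p(1-p)$. Their squared covariance is at most $2I_{ee'}$, by Pinsker's inequality. So (\ref{eq:same}) gives
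\begin{equation}\label{eq:samec}
E\sum_{i\ne i'\ {\rm live}}c_{ii'}^2+E\sum_{j\ne j'\ {\rm live}}c_{jj'}^2=O(\zeta^2N).
\end{equation}
For sets $B,B'$ of live bits, write
$$\langle B,B'\rangle=\sum_{e\in B,\,e'\in B'}p_ep_{e'}c_{ee'}^2.$$
The matrix $(c_{ee'}^2)$ is positive semidefinite by Schur's product theorem, so $\langle B,B'\rangle^2\le\langle B,B\rangle\langle B',B'\rangle$. Let $L_U$ and $L_V$ be the sets of live bits on the two sides. By (\ref{eq:samec}),
\begin{equation}\label{eq:budget}
E\langle L_U,L_V\rangle\le\tfrac12E\langle L_U,L_U\rangle+\tfrac12E\langle L_V,L_V\rangle\le\Gamma+O(\zeta^2N).
\end{equation}

Call a live bit $e$ {\em exceptional} if $|\mu_e|>\zeta^2$, or if $|c_{ee'}|\ge1/2$ for another live bit $e'$ on the same side. Call the other live bits {\em fair}. We have $1-H_i\ge\mu_i^2/2$ and $E\sum_i(1-H_i)\le I(U;W)$, and similarly for $V$. So by (\ref{eq:smallW}) and (\ref{eq:samec}), the expected number of exceptional bits is $O(\zeta^2N)$.

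If $B$ is the set of exceptional bits of $U$, then $E\langle B,B\rangle=O(\zeta^2N)$, and hence $E\langle B,L_V\rangle=O(\zeta N)$. The same holds for $V$. The $\chi^2$ bound on mutual information gives $I_{ij}\le\log(1+c_{ij}^2)\le2c_{ij}^2$. We can therefore discard the exceptional bits too:
\begin{equation}\label{eq:fair}
E\sum_{i,j\ {\rm fair}}p_iq_jI_{ij}\ \ge\ \Gamma-O(\zeta N).
\end{equation}

{\em Step 5: Fair bits. }
For $s\ge-1$, Taylor's formula gives
$$(1+s)\log(1+s)=s\log e+s^2g(s),\qquad g(s)=\log e\int_0^1\frac{1-r}{1+rs}\,dr.$$
The integrand lies in $[0,1]$, and it changes by at most $|s-s'|/(1-r)$ when $s$ is replaced by $s'$. So $g$ is bounded, and $|g(s)-g(s')|=O(|s-s'|^{1/2})$.

Consider two fair bits with correlation $c$. Their joint law has density $1+c\,ff'$ with respect to the product of their marginals, where $f,f'$ are the standardized signs. Here $f,f'=\pm1+O(\zeta^2)$, and the marginal probabilities are $\frac12+O(\zeta^2)$. Their mutual information is therefore $c^2[\frac12g(c)+\frac12g(-c)+O(\zeta)]$. Moreover,
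$$\tfrac12g(c)+\tfrac12g(-c)=\log e\sum_{k\ge0}\frac{c^{2k}}{(2k+1)(2k+2)}\ \le\ \frac34+\frac{c^2}4,$$
because the coefficients sum to one and the first is less than $3/4$. Thus for fair $i,j$,
$$I_{ij}\le(1+O(\zeta))\,c_{ij}^2-\tfrac14c_{ij}^2(1-c_{ij}^2).$$
Comparing with (\ref{eq:budget}) and (\ref{eq:fair}), we obtain
$$E\sum_{i,j\ {\rm fair}}p_iq_jc_{ij}^2\ge\Gamma-O(\zeta N),\qquad
E\sum_{i,j\ {\rm fair}}p_iq_jc_{ij}^2(1-c_{ij}^2)=O(\zeta N).$$

Let $\cM_0$ consist of the fair pairs with $c_{ij}^2\ge1-\sqrt\zeta$. Then $E\sum_{\cM_0}p_iq_j\ge\Gamma-O(\sqrt\zeta N)$. The set $\cM_0$ is a matching: two partners of the same bit would have correlation at least $1-2\sqrt\zeta$ in absolute value, and so would be exceptional. Consequently
$$\Gamma-\sum_{\cM_0}p_iq_j=\frac12\sum_{\cM_0}(p_i-q_j)^2+\frac12\sum_{e\ {\rm unmatched}}p_e^2 .$$
Let $\cM$ consist of the pairs in $\cM_0$ with $p_i=q_j$. If $d\in(0,1/4]$ is a lower bound for the gaps in $\cP$, then $E|\cM|\ge N-O(\sqrt\zeta N/d^2)$. For $(i,j)\in\cM$, choose $z_j$ so that $(-1)^{z_j}$ is the sign of $c_{ij}$, and put $z_j=0$ for unmatched $j$. For a matched pair, the conditional probability that $V_j\ne U_i+z_j$ is $O(\sqrt\zeta)$. Taking $\zeta$ small in terms of $\xi$ and $d$ completes the proof. \qed

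\subsection{Expressing a test by two entropies}

Fix $\cT$ and $\theta$. Write a word $w\in K$ as $w_1\cdots w_{|w|}$, and let $L=\max_{w\in K}|w|$.

\head{Wirings.}
A {\em type} is either a generator $s\in\Sigma$ or a pair $(w,k)$ with $w\in K$ and $1\le k\le|w|$. Let $m\ge2$ be the number of types. We regard the $n$ coordinates as nodes, each having one out-port and one in-port of every type. Put $N=nm$.

A {\em label} $\ell$ is an array of colors $\chi_{w,k}\in\{1,2,3\}$, indexed by $w\in K$ and $0\le k\le|w|$. Let $\Lambda$ be the set of labels. At a node with label $\ell$, the out-port $(w,k)$ has color $\chi_{w,k-1}$ and the in-port $(w,k)$ has color $\chi_{w,k}$. Ports of generator type have color 1. The label {\em declares} the words in
$$F(\ell)=\{w\in K:\ \chi_{w,0}=\chi_{w,|w|}\}.$$

A {\em wiring} $\phi$ consists of a permutation $\phi_f$ of the nodes for each type $f$. The wire $(i,f)$ runs from the out-port $f$ of node $i$ to the in-port $f$ of node $\phi_f(i)$. Put $\phi_{s^{-1}}=\phi_s^{-1}$ and $\phi^w=\phi_{(w,|w|)}\circ\cdots\circ\phi_{(w,1)}$.

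Given labels $\ell_1^n$, a wire is {\em miscolored} if its two ports have different colors. A {\em fault} is either
\begin{itemize}
\item a wire $(i,(w,k))$ with $\phi_{(w,k)}(i)\ne\phi_{w_k}(i)$, or
\item a pair $(i,w)$ with $w\in F(\ell_i)$ and $\phi^w(i)\ne i$.
\end{itemize}
Define
$$\cost(\phi,\ell_1^n)=\#\{\mbox{faults}\}+\sum_{i=1}^n\big[1-\tau(F(\ell_i))\big].$$
We claim that
\begin{equation}\label{eq:cost}
\cost(\phi,\ell_1^n)+\#\{\mbox{miscolored wires}\}\ \ge\ n\,[1-\val_n(\cT)].
\end{equation}
Indeed, take $\sigma_s=\phi_s$. From each node $i$ and for each $w$, follow the wires of types $(w,1),\dots,(w,|w|)$. These paths have no wire in common, so each fault or miscolored wire can be charged to at most one starting node. Suppose nothing is charged to $i$. Then $\phi^w(i)=\sigma_w(i)$ for every $w$, and every word declared at $i$ fixes $i$. Conversely, if $w$ fixes $i$, then the color $\chi_{w,0}$ is carried back to $i$, and so $w$ is declared. Hence $F(\ell_i)=\{w:\sigma_w(i)=i\}$ at every uncharged node, which gives (\ref{eq:cost}).

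In the other direction, let $\sigma$ be given, and put $\phi_s=\sigma_s$ and $\phi_{(w,k)}=\sigma_{w_k}$. For each $w$, properly 3-color the cycles of $\sigma_w$ of length at least two, and color its fixed points arbitrarily. Carry the color of each node along its path. The resulting labels declare exactly the words that fix each node. So there are no miscolored wires, and the cost is $n[1-\val(\sigma)]$.

\head{Probes.}
Each node now holds bits $u\in\{0,1\}^m$ on its out-ports and $v\in\{0,1\}^m$ on its in-ports. It also holds a label $\ell$ and a seed $\omega=(\omega^0,\omega^1)\in\Omega=\Omega^0\times\Omega^1$, where $\omega^1$ is a vector of spare bits.

A {\em probe} is a finite list of linear forms in the bits of $(u,v,\omega^1)$. Each form has a rational rate in $[0,1]$, which may depend on $\ell$. The vector $\omega^0$ has one component for each form, and this component, together with $\ell$, decides whether the form is {\em open}. We choose the finite set $\Omega^0$ so that, for uniform $\omega^0$, the forms are open independently with their rates. The output $\psi(u,v,\ell,\omega)$ consists of $\omega^0$ and the values of the open forms.

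Fix labels $\ell_1^n$. Let $U,V\in\{0,1\}^N$ be the port bits of all the nodes, and let the seeds be uniform and independent of $(U,V)$. The entropy of the $n$ outputs is then $n\log|\Omega^0|$ plus the expected joint entropy of the open forms. A spare bit that is listed as a form, and used nowhere else, adds its rate to this entropy. So for any rational function $f$ on $\Lambda$, we can use spare bits to add $\sum_if(\ell_i)$ plus a known multiple of $n$. We call this {\em adjusting by $f$}.

We define two probes, $\psi_3$ and $\psi_4$, with a common seed alphabet. Their output entropies are denoted by $\cH_3$ and $\cH_4$.

\head{The probe $\psi_3$.}
Assign distinct rational rates in $[1/4,1/2]$ to the pairs (type, color). The forms of $\psi_3$ are the $2m$ port bits, with these rates. Adjust by the sum of $p^2/2-p$ over the rates $p$ of the ports of the node. If $U$ and $V$ are each uniform, then in the notation of Lemma~1,
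\begin{equation}\label{eq:H3}
\cH_3=nd_3+\Gamma-J,
\end{equation}
where $d_3$ is an explicit constant.

\head{The probe $\psi_4$.}
Choose a rational $\gamma\in(0,1/(4m)]$ with $3m(2m)^{2L+1}\gamma\le\theta/2$, and put $\alpha=\gamma^{2L}$. The forms of $\psi_4$, called {\em links}, are the following.
\begin{itemize}
\item {\em Comparisons}, of rate $\gamma^L$. If $w_k=s$, these are $u_{(w,k)}+u_s$ and $v_{(w,k)}+v_s$. If $w_k=s^{-1}$, they are $u_{(w,k)}+v_s$ and $v_{(w,k)}+u_s$.
\item {\em Relays} $v_{(w,k)}+u_{(w,k+1)}$ for $k<|w|$, of rate $\gamma$.
\item {\em Closing relays} $v_{(w,|w|)}+u_{(w,1)}$, of rate $\gamma^{2L+1-|w|}$ if $w\in F(\ell)$, and of rate 0 otherwise.
\end{itemize}
Adjust by
$$\alpha\Big[\sum_{w\in K}|w|+|F(\ell)|+1-\tau(F(\ell))\Big]-\big(\mbox{the sum of the rates of the links}\big).$$

Let $\Phi$ be the rearrangement that carries bits along the wires of $\phi$. Suppose that $U$ is uniform and $V=\Phi U+z$ for a fixed $z$. We claim that, for an explicit constant $d_4\ge0$,
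\begin{equation}\label{eq:H4}
-\tfrac12\alpha\theta n\ \le\ \cH_4-nd_4-\alpha\,\cost(\phi,\ell_1^n)\ \le\ 0 .
\end{equation}

Up to a constant, each link is the sum of the bits on two wires. So the links of positive rate are the edges of a multigraph whose vertices are the $N$ wires. Its degrees are at most $2m$. The joint entropy of the open links is their number minus the dimension of their cycle space.

We now list the cycles. A cycle without comparisons follows the relays of one word around $r\ge1$ times, and is open with probability $\alpha^r$. The cycles with $r=1$ correspond to the pairs $(i,w)$ with $w\in F(\ell_i)$ and $\phi^w(i)=i$.

The comparisons are exactly the edges between generator wires and other wires. So any other cycle contains at least two comparisons. If it has length two, it is open with probability $\alpha$. Such cycles correspond to the wires $(i,(w,k))$ that are not faults.

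Call the cycles of these two kinds that are open with probability $\alpha$ {\em principal}. They are edge-disjoint, and their number is
$$n\sum_{w\in K}|w|+\sum_i|F(\ell_i)|-\#\{\mbox{faults}\}.$$
Any other cycle of length $k$ is open with probability at most $\gamma^{\max\{k,2L+1\}}$. The expected number of open non-principal cycles is therefore at most
$$\sum_{k\ge1}N(2m)^k\gamma^{\max\{k,2L+1\}}\le3N(2m\gamma)^{2L+1}\le\tfrac12\alpha\theta n.$$
The dimension of the cycle space lies between the number of open principal cycles and the number of all open cycles. This proves (\ref{eq:H4}).

\head{Lemma 2.}
From $\cT$ and $\theta$ one can compute a rational $\lambda>0$ such that, for all $n$, all labels $\ell_1^n$, and all couplings of uniform strings $U$ and $V$,
$$\cH_4+\lambda(\cH_3-nd_3)\ \ge\ n\big[d_4+\alpha(1-\val_n(\cT)-\theta)\big].$$

\head{Proof.}
Take a small rational $\xi>0$, let $\delta$ be given by Lemma~1, and choose $\lambda\ge(d_4+\alpha)/\delta$. By (\ref{eq:H3}), $\cH_3-nd_3=\Gamma-J\ge0$. If this exceeds $\delta N$, the inequality is immediate.

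Otherwise take $W,\cM,z$ from Lemma~1, with the seeds independent of $(U,V,W)$. Matched ports have the same rate, and hence the same type and color. Every type has $n$ ports on each side, so $\cM$ extends to a wiring $\phi$, which depends on $W$. On average it has at most $\xi N$ miscolored wires.

By (F2) there is a uniform $U'$, independent of $W$, that differs from $U$ in at most $N\sqrt\xi$ bits on average. Put $V'=\Phi U'+z$. Then $(U',V')$ differs from $(U,V)$ at no more than $3m\sqrt\xi\,n$ nodes on average. Condition on $W$, and apply (F1), (\ref{eq:H4}) and (\ref{eq:cost}). This gives
$$\cH_4\ \ge\ n\big[d_4+\alpha(1-\val_n(\cT)-m\xi-\theta/2)-h(3m\sqrt\xi)-3m\sqrt\xi\log|\cX_4|\big],$$
where $\cX_4$ is the range of $\psi_4$. The probes do not depend on $\xi$, so we can compute a $\xi$ for which this implies the claim. \qed

\subsection{The instance}

\head{Five maps.}
Let $\cY$ be the set of letters $y=(a,b,a',b',\ell,\omega)$, where $a,b,a',b'\in\{0,1\}^m$, $\ell\in\Lambda$ and $\omega\in\Omega$. Put $u=a+a'$ and $v=b+b'$, and define
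\begin{gather*}
\pi_1(y)=(a,b',\ell),\qquad \pi_2(y)=(a',b,\ell),\\
\pi_3(y)=\psi_3(u,v,\ell,\omega),\qquad \pi_4(y)=\psi_4(u,v,\ell,\omega),\qquad \pi_5(y)=(a,b,\omega).
\end{gather*}
These maps act on strings letter by letter. Let $\cX_j$ be the range of $\pi_j$, and put
$$r_1=r_2=m,\qquad r_3=d_3,\qquad r_4=d_4+\alpha(1-t).$$

\head{The graph.}
Let $Q$ be a large integer, and let $\kappa_j=j(12-j)$, so that $\kappa_1,\dots,\kappa_5=11,20,27,32,35$. The graph $G$ has three kinds of vertices.
\begin{itemize}
\item For each $y\in\cY$ there is a path $(y,0),(y,1),\dots,(y,4)$. The {\em base} vertices $(y,0)$ form a clique, and we identify them with $\cY$.
\item For $1\le j\le5$ and $x\in\cX_j$ there is a clique of $Q^{\kappa_j}$ vertices, the {\em level-$j$ cloud} of $x$. All its vertices are joined to every $(y,j-1)$ with $\pi_j(y)=x$.
\item For $1\le k\le4$ there is a clique $B_k$ of $Q^{\kappa_k+1}$ vertices. Consecutive cliques are completely joined, and $B_1$ is completely joined to every level-1 cloud.
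\end{itemize}
Collapsing each cloud and each $B_k$ to one point gives a map $x\mapsto\bar x$ from $A$ onto a set of $M$ points, where $M$ does not depend on $Q$. Let $Q^{\kappa(x)}$ be the size of the class of $x$. The graph has two properties.

\begin{itemize}
\item[(G1)] A base vertex $y$ is at distance $j$ from each vertex of the level-$j$ cloud of $\pi_j(y)$, at distance $j+1$ from each vertex of the other level-$j$ clouds, and at distance $k+1$ from each vertex of $B_k$. Every vertex outside level 5 is within distance 5 of $y$.
\item[(G2)] For $1\le j\le4$, every vertex has at least $Q^{\kappa_j}$ vertices within distance $j$. Every non-base vertex has at least $Q^{\kappa_1+1}$ vertices within distance 1.
\end{itemize}

For (G1), give $(y,k)$ height $k$, the level-$j$ clouds height $j-1$, and the $B_k$ height 0. Only the path edges change the height, and they do not change $y$. So the distance from $y$ to $(y',k)$ is $k$ if $y'=y$, and $k+1$ otherwise. The stated distances follow.

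For (G2), the vertex $(y,k)$ is within distance $j$ of a cloud of level $\min\{k+j,5\}$. A vertex of level $k\ge2$ is within distance 1 of its own cloud, and within distance $j-k+2\le j$ of a cloud of level $j>k$. A vertex of level 1 or of some $B_k$ is within distance $j$ of a clique $B_{k'}$ with $k'\ge j$.

\head{The parameters.}
Put $\beta(x)=h(x)+x\log M$. Choose, in this order, rationals $\varepsilon_1\in(0,10^{-3})$ and $\nu\in(0,1/24)$ and the integer $Q$, so that
\begin{gather}
(1+\lambda)\big[5\varepsilon_1+\beta(14\sqrt{\varepsilon_1})\big]<\alpha\theta,\qquad \beta(12\nu)\le\varepsilon_1,\label{eq:par1}\\
\nu\log Q\ge m+1,\qquad (M/Q)^\nu\le1/8,\qquad \log(1+M/Q)\le\varepsilon_1.\label{eq:par2}
\end{gather}
Then choose rationals $R_1,\dots,R_4$ with
$$2\varepsilon_1\ \le\ R_j-r_j-\kappa_j\log Q\ \le\ 3\varepsilon_1.$$
Finally put $\varepsilon=\varepsilon_1^2/k_0^2$, where $k_0$ is the total number of forms in the two probes. All these choices can be made by an algorithm.

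\subsection{The converse part}

Let $n>1/\varepsilon$, and suppose that $C_n$ violates $({\rm B}_n)$. Then $P^n([C_n]_5)>2^{-n\varepsilon}$, and
\begin{equation}\label{eq:hyp}
|[C_n]_j|\le Q^{n\kappa_j}\,2^{n(r_j+4\varepsilon_1)},\qquad j=1,\dots,4.
\end{equation}
We show that $\val_n(\cT)>t-2\theta$.

\head{From blowups to images.}
By (G2), if a word of $C_n$ has $k$ non-base letters, then $|[C_n]_1|\ge Q^{n\kappa_1+k}$. So $k\le\nu n$, by (\ref{eq:par2}) and (\ref{eq:hyp}). Let $C'\subset\cY^n$ be obtained from $C_n$ by replacing every non-base letter with one fixed base letter.

Fix $j\le4$, and consider the words of $C_n$ with a given set of non-base positions. To each such word associate a product set in $[C_n]_j$. At a base letter $y$ use the cloud of $\pi_j(y)$, and at a non-base letter use the ball of radius $j$. By (G2) this product has at least $Q^{n\kappa_j}$ elements. Words with different $\pi_j$-images on the base positions give disjoint products. There are at most $2^{nh(\nu)}$ possible sets of non-base positions, so
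\begin{equation}\label{eq:small}
|\pi_j(C')|\le2^{n(r_j+5\varepsilon_1)},\qquad j=1,\dots,4.
\end{equation}

A uniform vertex lies outside level 5 with probability at most $M/Q$. So the strings with more than $\nu n$ such letters have probability at most $2^n(M/Q)^{\nu n}\le2^{-2n}$. After these are removed from $[C_n]_5$, a set of probability at least $2^{-2n\varepsilon}$ remains.

Take $x_1^n$ in this set, and a word $y_1^n\in C_n$ with $\rho_n(x_1^n,y_1^n)\le5$. At all but $2\nu n$ positions, $x_i$ has level 5 and $y_i$ is a base letter. At these positions the distance is 5 if $\bar x_i=\pi_5(y_i)$, and 6 otherwise. So at most $10\nu n$ of them have distance 6. Therefore $\bar x_1^n$ differs from an element of $\pi_5(C')$ in at most $12\nu n$ places, and
$$2^{-2n\varepsilon}|A|^n\le|\pi_5(C')|\,2^{n\beta(12\nu)}\,Q^{n\kappa_5}.$$
Since $|A|\ge|\cX_5|Q^{\kappa_5}$, this gives
\begin{equation}\label{eq:large}
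|\pi_5(C')|\ge|\cX_5|^n\,2^{-5n\varepsilon_1}.
\end{equation}

\head{From images to a coupling.}
Choose a uniform element of $\pi_5(C')$, and let $Y\in C'$ be a preimage of it. Write $a,b,a',b',\ell,\omega$ for the component strings of $Y$. Put $Y_j=\pi_j(Y)$, $U=a+a'$ and $V=b+b'$. The string $Y_5$ is a function of $(Y_1,Y_2,\omega)$. So by (\ref{eq:small}) and (\ref{eq:large}),
\begin{align*}
I(Y_1;Y_2)+\big[n\log|\Omega|-H(\omega|Y_1,Y_2)\big]
&\le H(Y_1)+H(Y_2)+n\log|\Omega|-H(Y_5)\\
&\le15n\varepsilon_1 .
\end{align*}
Both terms on the left are nonnegative. Also, (\ref{eq:large}) gives $H(a)\ge N-5n\varepsilon_1$. Since $Y_2$ contains $a'$ and $\ell$, while $Y_1$ contains $a$,
$$H(U|\ell)\ \ge\ H(U|Y_2)=H(a|Y_2)\ \ge\ H(a)-I(Y_1;Y_2)\ \ge\ N-20n\varepsilon_1.$$
In the same way, $H(V|\ell)\ge N-20n\varepsilon_1$.

Apply (F2) three times, with independent auxiliary randomness: to $U$ given $\ell$, to $V$ given $\ell$, and to $\omega$ given $(Y_1,Y_2)$. We obtain strings $U'$ and $V'$, each uniform given $\ell$, and a uniform $\omega'$ independent of $(U',V',\ell)$. On average, $(U',V',\omega')$ differs from $(U,V,\omega)$ at no more than $14n\sqrt{\varepsilon_1}$ nodes.

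By (F1) and (\ref{eq:small}), the outputs of $\psi_3$ and $\psi_4$ on the new strings have conditional entropies, given $\ell$, at most $n(r_3+\varepsilon_2)$ and $n(r_4+\varepsilon_2)$, where $\varepsilon_2=5\varepsilon_1+\beta(14\sqrt{\varepsilon_1})$. Apply Lemma~2 for each value of $\ell$, and average:
$$d_4+\alpha(1-t)+(1+\lambda)\varepsilon_2\ \ge\ d_4+\alpha(1-\val_n(\cT)-\theta).$$
By (\ref{eq:par1}), this gives $\val_n(\cT)>t-2\theta$, which proves part (i).

\subsection{The direct part}

Let $n>1/\varepsilon$, and suppose that $\val(\sigma)\ge t$ for some permutations $\sigma$ of $n$ points. Take the wiring and labels $\ell$ constructed from $\sigma$ after (\ref{eq:cost}), and let $\Phi$ be the corresponding rearrangement. To each $(a,b,\omega)\in\cX_5^n$ associate the word in $\cY^n$ with these components, with labels $\ell$, and with
$$b'=\Phi a,\qquad a'=\Phi^{-1}b .$$
For this word $U=a+\Phi^{-1}b$ and $V=b+\Phi a=\Phi U$. No wire is miscolored, so $J=\Gamma$ when $(a,b,\omega)$ is uniform. By (\ref{eq:H3}) and (\ref{eq:H4}), $\cH_3=nr_3$ and $\cH_4\le nr_4$.

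For $j=3,4$ and a given string $\omega^0$, the values of the open forms of $\psi_j$ are uniform on a linear space. Let $D_j(\omega^0)$ be its dimension, so that $\cH_j=n\log|\Omega^0|+ED_j$. Changing the seed of one node changes $D_j$ by at most $k_0$. Let $C_n$ consist of the words above for which $D_j\le ED_j+n\varepsilon_1$ for both $j=3$ and $j=4$. By the bounded differences inequality \cite{McD},
\begin{equation}\label{eq:cover}
1-\frac{|\pi_5(C_n)|}{|\cX_5|^n}\ \le\ 2e^{-2n\varepsilon}\ \le\ 2^{-n\varepsilon}.
\end{equation}
We also have $|\pi_j(C_n)|\le2^{n(r_j+\varepsilon_1)}$ for all $j\le4$. For $j=3,4$ this follows from the definition of $C_n$. For $j=1,2$ it holds because the image of a word is determined by $a$ or by $b$, respectively.

Next we bound the inner blowups. Fix $j\le4$, and put $s_j=12-2j\ge4$, so that $\kappa_k-s_jk=j^2-(k-j)^2$. By (G1), every base vertex $y$ and every vertex $x$ satisfy
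$$\kappa(x)-s_j\,\rho(x,y)\ \le\ j^2-{\bf 1}\{\bar x\ne\pi_j(y)\}.$$
Suppose that $\rho_n(x_1^n,y_1^n)\le j$ for some $y_1^n\in C_n$, and that $\bar x_1^n$ differs from $\pi_j(y_1^n)$ in $k$ places. Summing the last inequality gives $\sum_i\kappa(x_i)\le n\kappa_j-k$. Therefore
$$|[C_n]_j|\le|\pi_j(C_n)|\sum_{k=0}^n\binom nkM^kQ^{n\kappa_j-k}
=|\pi_j(C_n)|\,Q^{n\kappa_j}(1+M/Q)^n\le2^{nR_j}.$$

Finally, let $X_1^n$ have distribution $P^n$. If $X_i$ has level 5, put $X_i'=\bar X_i$. Otherwise let $X_i'$ be an independent uniform element of $\cX_5$. The resulting string $X'$ is uniform on $\cX_5^n$. If $X'=\pi_5(y_1^n)$ for some $y_1^n\in C_n$, then $\rho(X_i,y_i)\le5$ for every $i$, by (G1). So (\ref{eq:cover}) gives $P^n([C_n]_5)\ge1-2^{-n\varepsilon}$. This is $({\rm A}_n)$, and Theorem~2 is proved. \qed

\subsection{Proof of Theorem 1}

Consider the instance computed from $(\cT,t,\theta)$. If $\val(\cT)\le t-2\theta$, it is impossible. If $\val(\cT)>t$, take permutations of value greater than $t$. Disjoint copies of them, padded with a bounded number of fixed points, show that $\val_n(\cT)\ge t$ for all large $n$. The instance is then achievable.

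Suppose that an algorithm separates the two kinds of instances. Then acceptance implies $\val(\cT)>t-2\theta$, and rejection implies $\val(\cT)\le t$. Run the algorithm in parallel for all integer multiples $t$ of $\theta$ in $[-\theta,1+3\theta]$. It accepts for the largest such $t$ below $\val(\cT)$, and it rejects for the smallest such $t\ge\val(\cT)+2\theta$. So after finitely many steps we have upper and lower bounds on $\val(\cT)$ that differ by at most $6\theta$. This contradicts Theorem~3. \qed

\end{document}
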